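# Sharp noise thresholds for memoryless planning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a finite Markov decision process be observed through a sensor with small error probability $\epsilon$, and let $H$ be the effective horizon. Known continuity bounds control the optimal memoryless reward while $\epsilon H$ is small. We determine its behavior beyond this range. Every deterministic plan has an explicit rational exponent $\phi\in[0,1]$, and it ceases to be available to memoryless policies at the scale $\epsilon H^{\phi}\approx1$. The optimal reward is therefore a staircase, and between its jumps two actions per observation are nearly optimal. This gives a necessary and sufficient condition for continuity uniformly in the horizon, which is NP-complete to decide. With memory, the corresponding condition is EXPTIME-complete, and among polynomial horizons, jumps occur only at integer powers of $1/\epsilon$.

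**Keywords:** POMDPs, memoryless stochastic policy, observation noise, long horizons

## 1 Introduction

Optimizing a memoryless policy in a partially observable Markov decision process (POMDP) is NP-hard (Vlassis et al., 2012). One way around this is to plan for a simpler observation channel, most often the perfect one. Rauh, Ay and Montúfar (2021) showed that changing the channel by $\epsilon$ changes the reward by $O(\epsilon H)$, where $H$ is the effective horizon. Using a theorem of Montúfar and Rauh (2017), they concluded that policies with few actions per observation are nearly optimal.

These bounds say nothing once the agent lives long enough to see its sensor fail. In particular, they do not reach the long-run setting of Montúfar et al. (2015) and Azizzadenesheli et al. (2016). Later work gives sensitivity bounds for general state spaces (Demirci et al., 2025) and for fixed policies (Kraske et al., 2026). Horizon-free bounds are known when probabilities change by small *factors* (Solan, 2003), but this excludes adding noise to a perfect sensor. Singular perturbation theory treats rare transitions with the state observed (Avrachenkov et al., 2013). Long-run POMDP values can be discontinuous (Chatterjee et al., 2022).

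We ask: how accurate does the sensor have to be for a given task and horizon, and what can be achieved when it is less accurate than that? We answer both questions for every finite task, with matching thresholds, and describe nearly optimal policies. We also prove a horizon-free localization theorem for arbitrary channels, and we determine what changes when the agent has memory.

## 2 POMDPs and the fragility of a plan

**Definition 1.** A *task* consists of finite sets $\mathcal W$ (world states, $n=|\mathcal W|$) and $\mathcal A$ (actions), a transition kernel $\alpha(w'|w,a)$, a reward $R:\mathcal W\times\mathcal A\to[0,1]$, and a starting distribution $\mu$. A POMDP is a task together with an observation channel $\beta:\mathcal W\to\mathcal S$, where $\mathcal S$ is finite. For $\gamma\in(0,1)$ put $H=1/(1-\gamma)$ and
$$\mathcal R_\gamma(\beta,\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,R(W^t,A^t).$$
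We write $\mathcal R^*_\gamma(\beta)$ for the optimum over memoryless stochastic policies $\pi:\mathcal S\to\mathcal A$, and $\mathcal V_\gamma(\beta)$ for the optimum over history-dependent policies.

For rewards in $[0,1]$, the result of Rauh et al. (2021) reads as follows.

**Theorem 2.** *Suppose that $\|\beta(\cdot|w)-\beta'(\cdot|w)\|_{TV}\le\epsilon$ for all $w$. Then $|\mathcal R_\gamma(\beta,\pi)-\mathcal R_\gamma(\beta',\pi)|\le\epsilon H$ for every memoryless $\pi$. Moreover, some $\pi$ with $|\operatorname{supp}\pi(\cdot|s)|\le|\operatorname{supp}\beta'(s|\cdot)|$, at all $s$ that can occur under $\beta'$, is $2\epsilon H$-optimal for $\beta$.*

Except in Theorem 9, we take $\mathcal S=\mathcal W$. The perfect sensor is denoted by $\iota$, and $e(\beta)=\max_w(1-\beta(w|w))$ is the distance of $\beta$ from it.

**Definition 3.** Fix an integer-valued metric $d$ on $\mathcal W$ and a constant $K\ge1$. A channel has *noise level* $\epsilon\in(0,1]$ if
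$$K^{-1}\epsilon^{d(s,w)}\le\beta(s|w)\le K\epsilon^{d(s,w)}\qquad\text{for all }s,w.\tag{1}$$

The discrete metric covers *symmetric noise*, $\beta=(1-\epsilon)\iota+\epsilon/n$. The Hamming metric covers independent errors in the coordinates of the state.

A *plan* is a map $f:\mathcal W\to\mathcal A$. Let $P_f$ be its transition matrix, $J_\gamma(f)=\mathcal R_\gamma(\iota,f)$ its reward, and $g(f)=\lim_{\gamma\to1}J_\gamma(f)$ its gain. Let $c(f)$ be the number of recurrent classes of $P_f$. Recall that $\mathcal V_\gamma(\iota)=\mathcal R_\gamma^*(\iota)=\max_fJ_\gamma(f)$, which tends to $g^*=\max_fg(f)$.

**Definition 4.** A *schedule* is a function $z:\mathcal W\times\mathcal A\to[0,\infty)$ with $\min_az(w,a)=0$ for all $w$. Its *slope* is the least $\lambda\ge0$ such that $|z(w,a)-z(w',a)|\le\lambda\, d(w,w')$ for all $w,w',a$. Put
$$E_z(f)=c(f)+\sum_wz(w,f(w)).$$
The *fragility* of a plan is
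$$\phi(f)=\min\{\operatorname{slope}(z):\ f\text{ minimizes }E_z\text{ over all plans}\}.$$

A schedule describes an agent that plays $a$ in state $w$ with probability of order $H^{-z(w,a)}$. Its slope measures how well the agent must distinguish states. Such exponents are standard in the theory of Freidlin and Wentzell (1984), and they appear as "rank policies" in Asadi et al. (2024).

We have $\phi(f)\le1$. Indeed, take $z(w,a)=\mathbf 1[a\ne f(w)]$ and note that changing $f$ at $j$ states destroys at most $j$ of its recurrent classes. Once a zero of $z(w,\cdot)$ is chosen for each $w$, the definition is a linear program with integer data. So the minimum is attained and rational. It depends only on $d$ and the support of $\alpha$.

Fragility zero means that $z(w,a)=y(a)$ for some $y$, and this does not depend on $d$. Let $N(f)=(|f^{-1}(a)|)_{a\in\mathcal A}$. Then **$\phi(f)=0$ if and only if $(N(f),c(f))$ lies on the lower convex hull of the points $(N(f'),c(f'))$.** Such plans always exist, for example the minimizers of $c$.

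## 3 Noise thresholds and localization of nearly optimal policies

Below, $C$ denotes constants that depend on the task, $d$ and $K$, but not on $\epsilon$ or $\gamma$. Let $0=\phi_0<\dots<\phi_r\le1$ be the values of $\phi$, and put
$$g_i=\max\{g(f):\phi(f)\le\phi_i\},\qquad\text{so that }g_0\le\dots\le g_r=g^*.$$

**Theorem 5.** *If $\beta$ has noise level $\epsilon$, then for all $\gamma$ and $i$,*
$$|\mathcal R^*_\gamma(\beta)-g_i|\le C\Big(\sqrt{\epsilon H^{\phi_i}}+\frac1{\sqrt{\epsilon H^{\phi_{i+1}}}}+\frac1H\Big),$$
*where the middle term is absent for $i=r$. The same bound holds for the reward of a policy with at most two actions at each observation.*

This determines the limit of the optimal reward as $\epsilon\to0$ and $H\to\infty$ at any relative speed, outside finitely many critical scales. It follows from a threshold theorem for individual plans.

**Theorem 6.** *Let $\beta$ have noise level $\epsilon$. Every memoryless policy $\pi$ determines a probability distribution $q$ on plans, independent of $R$ and $\mu$, with $\mathcal R_\gamma(\beta,\pi)=\sum_fq(f)J_\gamma(f)$. For every plan $f$:*

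*(a) Some policy with at most two actions at each observation has $q(f)\ge1-C\sqrt{\epsilon H^{\phi(f)}}$. This requires only the upper bound in (1).*

*(b) Every memoryless policy has $q(f)\le C/\sqrt{\epsilon H^{\phi(f)}}$.*

The lowest step $g_0$ does not depend on the shape of the noise, and it decides whether the horizon can be removed from the continuity bound.

**Corollary 7.** *For every channel $\beta$ with positive entries, $\limsup_{\gamma\to1}\mathcal R^*_\gamma(\beta)\le g_0$, and*
$$g^*-g_0\ \le\ \sup_\gamma\big(\mathcal R^*_\gamma(\iota)-\mathcal R^*_\gamma(\beta)\big)\ \le\ g^*-g_0+C\sqrt{e(\beta)}.$$
*The upper bound holds for all channels, with $C$ depending only on the task. Hence the optimal reward is continuous at $\iota$ uniformly in $\gamma$ if and only if some plan of maximal gain lies on the lower convex hull described above.*

**Example 8.** Take states $0,\dots,p$ and an absorbing trap, with symmetric noise. The action *go* moves from $i$ to $i+1$, and from $p$ to the trap. The action *rest* sends $i<p$ to $0$ and fixes $p$. The process starts at $0$, and the reward is the indicator of state $p$.

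A plan has gain $1$ if it goes at all $i<p$ and rests at $p$. Otherwise it has gain $0$. Suppose a plan of gain $1$ minimizes $E_z$, and put $t_i=z(i,\text{go})-z(i,\text{rest})$. Resting at all $i<p$ adds one recurrent class, so $\sum_{i<p}t_i\le1$. Going at $p$ removes one, so $t_p\ge1$. The slope is therefore at least $1-1/p$. This is attained by $z(\cdot,\text{rest})=0$, with $z(i,\text{go})=1/p$ for $i<p$ and $z(\cdot,\text{go})=1$ elsewhere.

For $p=3$, the optimal reward thus drops from $1$ to $0$ at $H\approx\epsilon^{-3/2}$. A deterministic policy either never goes, or falls from $p$ with probability at least $\epsilon/n$ per step. It fails as soon as $\epsilon H\to\infty$, so two actions are necessary.

For $p=1$ we have $g_0=g^*=1$. If $x$ is the probability of going in state $0$, then the probability of going in state $1$ is at least $\epsilon x/3$. With $t=\gamma xH$, the reward is at most
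$$\frac t{1+t}\cdot\frac1{1+\epsilon t/3}\le\big(1+\sqrt{\epsilon/3}\big)^{-2}.$$
So the square root in Corollary 7 is optimal.

Localization extends to an arbitrary base channel.

**Theorem 9.** *Let $\beta':\mathcal W\to\mathcal S$ be any channel, $k_s=|\operatorname{supp}\beta'(s|\cdot)|$, and $\beta_\epsilon=(1-\epsilon)\beta'+\epsilon/|\mathcal S|$. For all $\gamma$ and $0<\epsilon\le\epsilon'\le1$, there is a policy with $|\operatorname{supp}\pi(\cdot|s)|\le2k_s+1$ for all $s$ and*
$$\mathcal R_\gamma(\beta_\epsilon,\pi)\ge\mathcal R^*_\gamma(\beta_{\epsilon'})-(2|\mathcal A|)^{2n}\,\epsilon/\epsilon'.$$
*Consequently, for $\delta\in(0,1)$, such policies are $2\delta$-optimal for $\beta_\epsilon$ unless $\log\epsilon$ lies in a set of length at most $(1+1/\delta)\log((2|\mathcal A|)^{2n}/\delta)$.*

This length is independent of $\gamma$, $\alpha$ and $R$, whereas the range not covered by Theorem 2 has length growing like $\log H$. Some exceptional scales are unavoidable.

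**Example 10.** Take states $\text{start},o,o_1,\dots,o_m$ and a trap, actions $0,\dots,m$, and $\beta'=\iota$. From the start, action $0$ leads to the trap and all others to $o$. At $o$, action $0$ stays and $i\ge1$ leads to $o_i$. At $o_i$, action $i$ leads to the trap and all others to $o$. The reward is the indicator of $o$. Let $\epsilon\to0$ with $H=\sqrt m\,n^2/\epsilon^2$.

Playing uniformly on $1,\dots,m$ at the observation "start", and $0$ elsewhere, earns $1/(1+m^{-1/2})$ in the limit. Now suppose a policy uses at most $j$ actions at that observation, with total mass $x$ on $1,\dots,m$. It reaches $o$ with probability at most $x+\epsilon$. Each visit to $o$ is the last with probability at least $(\epsilon/n)^2x^2/j$. Up to a vanishing error, its reward is at most $x/(1+\sqrt m\,x^2/j)\le\frac12\sqrt j\,m^{-1/4}$.

We now allow memory. For nonempty $B\subseteq\mathcal W$, let $Ba$ be the set of possible successors of $B$ under $a$. A set $\mathcal E$ of pairs $(B,a)$ defines a graph on the vertices $(B,w)$ with $w\in B$. Its edges are
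$$(B,w)\to(Ba,w')\qquad\text{for }(B,a)\in\mathcal E,\quad\alpha(w'|w,a)>0.$$
Call $\mathcal E$ *recoverable* if every edge lies on a directed cycle. Unions of recoverable sets are recoverable, so there is a largest one, $\mathcal E^*$.

Each strongly connected component $X$ of its graph that contains an edge is closed. It is a communicating Markov decision process (MDP) with rewards $R(w,a)$, so it has a constant optimal gain $g_X$. Let $G(w)$ be the largest $g_X$ over components containing some $(B,w)$, or $0$ if there is none. Let $U$ be the least function with $U\ge G$ and $U(w)\ge\sum_{w'}\alpha(w'|w,a)U(w')$ for all $w,a$. Put $u=\sum_w\mu(w)U(w)$.

**Theorem 11.** *(a) Every channel with positive entries satisfies $\limsup_{\gamma\to1}\mathcal V_\gamma(\beta)\le u$. A single deterministic finite-memory policy earns at least $u-C(e(\beta)+1/H)$ for all $\beta$ and $\gamma$. The inequalities of Corollary 7 hold for $\mathcal V_\gamma$, with $u$ in place of $g_0$.*

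*(b) Let $\beta_\epsilon=(1-\epsilon)\iota+\epsilon\nu$ for any fixed kernel $\nu$. For each integer $k\ge0$ there is a number $u_k$ such that $\mathcal V_\gamma(\beta_\epsilon)\to u_k$ whenever $\epsilon^kH\to\infty$ and $\epsilon^{k+1}H\to0$.*

In Example 8 with $p\ge2$, we have $g_0=0$ and $u=1$. Part (b) shows that fractional thresholds such as $\epsilon^{-3/2}$ cannot occur with unrestricted memory.

**Theorem 12.** *For tasks with rational data, deciding continuity at $\iota$ uniformly in $\gamma$ is NP-complete for memoryless policies and EXPTIME-complete for history-dependent policies.*

## 4 Proofs of the threshold results

The identity in the first lemma is known. Attia and Oliu-Barton (2019) use it for stochastic games; see also the rational expressions of Müller and Montúfar (2022).

**Lemma 13.** *Put $\tau(a|w)=\sum_s\beta(s|w)\pi(a|s)$, and*
$$\omega(f)=\det(I-\gamma P_f)\prod_w\tau(f(w)|w),\qquad q(f)=\frac{\omega(f)}{\sum_{f'}\omega(f')}.$$
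*Then $\mathcal R_\gamma(\beta,\pi)=\sum_fq(f)J_\gamma(f)$. There is a constant $C_0$, depending only on the task, with $|J_\gamma(f)-g(f)|\le C_0/H$ and the following property. For any schedule $z$ and $\theta(w,a)=\tau(a|w)H^{z(w,a)}$,*
$$\omega(f)=\kappa_f\,H^{-E_z(f)}\prod_w\theta(w,f(w)),\qquad\text{where }C_0^{-1}\le\kappa_f\le C_0.\tag{2}$$

*Proof.* (Proof of Lemma 13) Let $P_\tau$ and $r_\tau$ be the transition matrix and reward vector of $\tau$. By the Schur complement formula,
$$\det\begin{pmatrix}I-\gamma P_\tau&r_\tau\\-\mu&0\end{pmatrix}=\det(I-\gamma P_\tau)\,H\,\mathcal R_\gamma(\beta,\pi).$$
In both determinants, row $w$ is the $\tau(\cdot|w)$-average of the rows for single actions. Multilinear expansion gives the identity.

The eigenvalue $1$ of $P_f$ has algebraic multiplicity $c(f)$. Hence $\kappa_f=\det(I-\gamma P_f)/(1-\gamma)^{c(f)}$ is a polynomial in $\gamma$ that is positive on $[0,1]$, which gives (2). Finally, $J_\gamma(f)$ is a bounded rational function on $[0,1)$, so it is Lipschitz. □

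**Lemma 14.** *For every schedule $z$ and plan $f$,*
$$\phi(f)\le\operatorname{slope}(z)+2\big(E_z(f)-\min E_z\big).$$

*Proof.* (Proof of Lemma 14) Let $\Delta=E_z(f)-\min E_z$. Add $\Delta$ to $z(w,a)$ whenever $a\ne f(w)$. This makes $f$ a minimizer. Then subtract the minimum of each row, which lies in $[0,\Delta]$. The result is a schedule with the same minimizers. Each entry has changed by at most $\Delta$, and distinct states have distance at least $1$. □

*Proof.* (Proof of Theorem 6) We use $q$ from Lemma 13.

(a) Let $z$ attain $\phi=\phi(f)$, and put $\eta=\epsilon H^\phi$. By enlarging $C$, we may assume $Kn\eta\le1/2$. The upper bound in (1) gives
$$\sum_{s\ne w}\beta(s|w)H^{\phi\,d(s,w)}\le Kn\eta.\tag{3}$$
In particular $\beta(w|w)\ge1/2$.

Choose actions $a_s$ with $z(s,a_s)=0$. Put $L=\eta^{-1/2}\ge1$ and $x_s=H^{-z(s,f(s))}\le1$, and define
$$\pi(\cdot|s)=\frac{Lx_s\,\delta_{f(s)}+\delta_{a_s}}{1+Lx_s}.$$
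Then $\pi(a|s)\le LH^{-z(s,a)}$ for all $s,a$. Separate the correct observation from the others, and use (3) and the slope of $z$. This gives, for $a\ne f(w)$,
$$\theta(w,f(w))\ge\frac{L}{2(1+Lx_w)},\qquad\theta(w,a)\le\frac1{1+Lx_w}+\frac{Kn}L.$$
Therefore $\theta(w,a)/\theta(w,f(w))\le(2+4Kn)/L$. Since $f$ minimizes $E_z$, equation (2) yields
$$\omega(f')/\omega(f)\le C_0^2(2+4Kn)^n/L\qquad\text{for every }f'\ne f.$$
Summing over $f'$ proves (a).

(b) Since $q$ is continuous in $\pi$, we may assume that $\pi$ is positive. By (1) and the triangle inequality, $\beta(s|w')\le K^2\epsilon^{-d(w,w')}\beta(s|w)$. Hence
$$\tau(a|w')\le K^2\epsilon^{-d(w,w')}\tau(a|w).$$
Define the schedule
$$z(w,a)=\log_H\frac{\max_b\tau(b|w)}{\tau(a|w)}.$$
The numerator lies in $[1/|\mathcal A|,1]$, so $\operatorname{slope}(z)\le\log_H(|\mathcal A|K^2/\epsilon)$. For this schedule, $\theta(w,a)$ does not depend on $a$. Compare $f$ with a minimizer of $E_z$ in (2), and apply Lemma 14:
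$$q(f)\le C_0^2H^{-(E_z(f)-\min E_z)}\le C_0^2\sqrt{\frac{|\mathcal A|K^2}{\epsilon H^{\phi(f)}}}.\qquad\square$$

*Proof.* (Proof of Theorem 5) For the lower bound, apply Theorem 6(a) to a plan attaining $g_i$. For the upper bound, Theorem 6(b) shows that the plans with $\phi(f)>\phi_i$ have total weight at most $C/\sqrt{\epsilon H^{\phi_{i+1}}}$. All other plans have $J_\gamma(f)\le g_i+C_0/H$. □

*Proof.* (Proof of Corollary 7) Use the discrete metric. A positive channel satisfies (1) with $\epsilon=1$ and $K=1/\min_{s,w}\beta(s|w)$. By Theorem 6(b), the weight of each plan of positive fragility tends to zero as $H\to\infty$, uniformly in $\pi$. This proves the bound on the limit superior, and hence the lower bound.

For the upper bound, let $\epsilon=e(\beta)>0$. If $H\le\epsilon^{-1/2}$, Theorem 2 bounds the loss by $\sqrt\epsilon$. Otherwise, note that the upper bound in (1) holds with $K=1$. Theorem 6(a) gives $\mathcal R^*_\gamma(\beta)\ge g_0-C\sqrt\epsilon-C_0/H$, while $\mathcal R_\gamma^*(\iota)\le g^*+C_0/H$. □

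*Proof.* (Proof of Theorem 9) For a policy $\pi$, let $\bar\pi$ be the average of the distributions $\pi(\cdot|s)$, and put $T_\epsilon\pi=(1-\epsilon)\pi+\epsilon\bar\pi$. Then $\mathcal R_\gamma(\beta_\epsilon,\pi)=\mathcal R_\gamma(\beta',T_\epsilon\pi)$.

Let $\pi^*$ be optimal for $\beta_{\epsilon'}$, and let $\sigma=T_{\epsilon'}\pi^*$. Then $\sigma\ge\epsilon'\bar\sigma$ entrywise. From now on use the channel $\beta'$. Let $Q$ be the action-value function of $\sigma$, let $\omega^\sigma$ be its weights from Lemma 13, and let $f$ maximize $\omega^\sigma$.

We sparsify as in Montúfar and Rauh (2017), while protecting the weight of $f$. For each $s$, consider the probability vectors $p$ on $\operatorname{supp}\sigma(\cdot|s)$ that satisfy
$$p(f(w))=\sigma(f(w)|s),\qquad\sum_ap(a)Q(w,a)=\sum_a\sigma(a|s)Q(w,a)$$
for all $w$ with $\beta'(s|w)>0$. Let $\pi(\cdot|s)$ be a vertex of this polytope minimizing $\sum_ap(a)/\sigma(a|s)$. At most $k_s$ coordinates are fixed, and the others obey $k_s+1$ equations. So the support has size at most $2k_s+1$.

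Since $\sigma(\cdot|s)$ is feasible, $\pi\le|\mathcal A|\sigma$. The value function of $\sigma$ solves the Bellman equation of $\pi$, so the two policies have the same reward. Also $\omega^\pi(f)=\omega^\sigma(f)$.

Put $\eta=\epsilon/\epsilon'$ and $\tilde\pi=T_\epsilon\pi$. From $\epsilon\bar\pi\le\epsilon|\mathcal A|\bar\sigma\le\eta|\mathcal A|\sigma$ we obtain $|\tilde\pi-\pi|\le\eta|\mathcal A|\sigma$ and $\tilde\pi\le2|\mathcal A|\sigma$. Changing one factor of the product at a time gives, for every plan $f'$,
$$|\omega^{\tilde\pi}(f')-\omega^\pi(f')|\le n(2|\mathcal A|)^n\eta\,\omega^\sigma(f')\le n(2|\mathcal A|)^n\eta\,\omega^\pi(f).$$
There are $|\mathcal A|^n$ plans, so $\|\omega^{\tilde\pi}-\omega^\pi\|_1\le(2|\mathcal A|)^{2n}\eta\,\|\omega^\pi\|_1$. The normalized weights thus differ by at most $(2|\mathcal A|)^{2n}\eta$ in total variation. Lemma 13 gives the stated inequality.

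For the last claim, put $\Lambda=(2|\mathcal A|)^{2n}/\delta$ and take $\epsilon'=\Lambda\epsilon$. A level $\epsilon$ can be exceptional only if $\Lambda\epsilon>1$, or if the optimum drops by more than $\delta$ between $\epsilon$ and $\Lambda\epsilon$. The optimum is nonincreasing in $\epsilon$, because $T_\epsilon T_t=T_{\epsilon+t-\epsilon t}$. So every geometric progression of ratio $\Lambda$ contains at most $1+1/\delta$ exceptional levels. Integrate over the offset of the progression. □

The combination of belief-support components with a stopping problem in the next proof also appears in Asadi et al. (2026). They treat sensors that reveal the state with positive probability. A positive channel never rules out a state.

*Proof.* (Proof of Theorem 11(a)) Each component $X$ is communicating. It therefore has a function $\psi_X$ such that $g_X+\psi_X(x)$ is the maximum, over allowed actions, of the reward plus the expected next value of $\psi_X$ (Puterman, 1994). Let $h_X(x)$ be a maximizing action.

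*Upper bound.* Let $b^t$ be the posterior distribution of $W^t$ when the agent acts. Since $\beta$ is positive, the Bayes update $\Phi(b,a,s)$ is continuous in $b$ and has support $(\operatorname{supp}b)a$.

Choose $\gamma_j\to1$ and policies approaching the limit superior. Along a subsequence, the normalized discounted occupation measures $m_j$ of $(b^t,W^t,A^t)$ converge weakly to a measure $m$. It has two properties:

1. Conditionally on $(b,a)$, the state $w$ has law $b$.
2. If $w'\sim\alpha(\cdot|w,a)$ and $s\sim\beta(\cdot|w')$, then $(\Phi(b,a,s),w')$ has the same law as $(b,w)$.

Indeed, when tested against continuous functions, the first holds exactly for $m_j$ and the second holds up to $O(1-\gamma_j)$.

Let $F(B,w,a)$ be the law of $(\operatorname{supp}b,w,a)$ under $m$, and let $\mathcal E$ consist of the pairs $(B,a)$ of positive mass. By property 1, $F(B,w,a)>0$ for *every* $(B,a)\in\mathcal E$ and $w\in B$. By property 2, $F(B,w,a)\alpha(w'|w,a)$ is a circulation on the graph of $\mathcal E$. It is positive on every edge, so every edge lies on a cycle. Thus $\mathcal E\subseteq\mathcal E^*$.

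On each component $X$, sum the optimality inequalities with weights $F$. The terms in $\psi_X$ cancel, and we obtain
$$\int R\,dm\le\int G(w)\,dm\le\lim_j\int U(w)\,dm_j\le u.$$
The last step holds because $U(W^t)$ is a supermartingale under every policy.

*Lower bound.* Add to the task a stopping action that reaches a target with probability $G(w)$. Then $U$ is the maximal probability of reaching the target, and a deterministic stationary rule attains it (Baier and Katoen, 2008). Let this rule stop wherever $U=0$. It then has no closed class without stopping, so its stopping time $T$ has finite mean.

The agent follows this rule as if its observations were correct. An observation error occurs by time $T$ with probability at most $e(\beta)\,\mathbb E(T+1)$. If it stops at $w$ with $G(w)=0$, it continues arbitrarily. Otherwise it selects $X\ni(B,w)$ with $g_X=G(w)$, and from then on updates $B$ to $Ba$ after each action $a$. It plays $h_X(B,s)$ if $(B,s)\in X$, and otherwise any $a$ with $(B,a)\in\mathcal E^*$.

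If no error occurred by time $T$, the pair $(B,W^t)$ stays in $X$ whatever errors occur later. At each step, the action is $h_X(B,W^t)$ with conditional probability at least $1-e(\beta)$. So the optimality equation holds in expectation up to $Ce(\beta)$. Discounted summation gives a reward of at least $G(w)-Ce(\beta)-C/H$ from time $T$ on. Discounting the initial phase costs at most $\mathbb E\,T/H$.

The uniform inequalities now follow as in Corollary 7. □

Forgetting of the distant past under informative sensors is known in much greater generality (Golowich et al., 2022). For part (b) we need the exact order in $\epsilon$.

**Lemma 15.** *Let $\widehat{\mathcal V}_\gamma$ be the optimal reward of an agent that is also told $W^{t-2k}$ before acting at each time $t\ge2k$. If $e(\beta)\le\epsilon$, then*
$$0\le\widehat{\mathcal V}_\gamma-\mathcal V_\gamma(\beta)\le H\delta,\qquad\delta=2\tbinom{2k+1}{k+1}\epsilon^{k+1}.$$

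*Proof.* (Proof of Lemma 15) Fix a policy of the informed agent. Let $b^t$ and $\hat b^t$ be its posteriors of $W^t$ after seeing $S^t$, just before and just after the extra information. They coincide for $t<2k$.

Given the information defining $b^t$, the path $(W^{t-2k},\dots,W^t)$ is an inhomogeneous Markov chain. Take a conditionally independent copy. By convexity and the coupling inequality, $\mathbb E\|\hat b^t-b^t\|_{TV}$ is at most the probability that the two paths never meet. In that event, one of them disagrees with at least $k+1$ of the $2k+1$ observations. Each copy has the same joint law with the observations as the true path. So the probability is at most $\delta$.

Let $v(b)$ be the optimal value of the original POMDP from posterior $b$. It is a supremum of linear functions with coefficients in $[0,1]$, hence 1-Lipschitz in total variation. Since $b^{t+1}$ is the ordinary Bayes update of $\hat b^t$, Bellman's inequality gives
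$$\mathbb E\,v(b^t)+\delta\ge(1-\gamma)\,\mathbb E\,R(W^t,A^t)+\gamma\,\mathbb E\,v(b^{t+1}).$$
Multiply by $\gamma^t$ and sum. □

*Proof.* (Proof of Theorem 11(b)) By Lemma 15 it suffices to treat $\widehat{\mathcal V}_\gamma$. This is the value of a finite MDP. Its state is the last revealed world state together with the later actions and observations, or the whole history if $t<2k$. Its data are bounded rational functions of $\epsilon$, and its transition graph is the same for all $\epsilon\in(0,1)$. It is enough to prove convergence for each of its finitely many deterministic stationary policies.

Let $P$ be the transition matrix of such a policy, and put $\lambda=(1-\gamma)/\gamma$. The matrix-forest theorem (Chebotarev and Agaev, 2002) states that
$$(1-\gamma)(I-\gamma P)^{-1}=\frac{\sum_j\lambda^j\sigma_jQ_j}{\sum_j\lambda^j\sigma_j}.$$
Here $\sigma_j$ is the total weight of spanning forests directed toward $j$ roots, where a forest weighs the product of its transition probabilities. The entry $Q_j(x,y)$ is the fraction of this weight in which $x$ has root $y$. The indices with $\sigma_j>0$ form an interval. As $\epsilon\to0$, each $Q_j$ converges and $\sigma_j\asymp\epsilon^{m_j}$, where the integer $m_j$ is the least order of a forest with $j$ roots.

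The sequence $m_j$ is convex, by a standard exchange argument. Take forests with $j-1$ and $j+1$ roots. Some tree of the second contains no root of the first. Exchanging the outgoing edges at the vertices of this tree gives two forests with $j$ roots each and the same total order.

Thus the integers $m_j-m_{j+1}$ are nonincreasing. In the given regime $\lambda\asymp1/H$, so the ratio of term $j+1$ to term $j$ is of order $1/(H\epsilon^{m_j-m_{j+1}})$. It tends to infinity if $m_j-m_{j+1}\ge k+1$, and to zero otherwise. Hence a single term dominates, and its index depends only on $k$. □

*Proof.* (Proof of Theorem 12) By Corollary 7 and Theorem 11, the two questions are whether $g_0=g^*$ and whether $u=g^*$. The gains $g(f)$ and $g^*$ are computable in polynomial time.

*Membership in NP.* A certificate consists of a plan $f$ with $g(f)=g^*$ and a schedule $z(w,a)=y(a)$ for which $f$ minimizes $E_z$. The constraints on $y$ have integer coefficients bounded by $n$. So if a solution exists, there is one of polynomial size.

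To compute $\min E_z$, add a root vertex with an edge of weight $1$ from each state. Give each possible transition $w\to w'$ the weight $\min\{y(a):\alpha(w'|w,a)>0\}$. We claim that $\min E_z$ is the least weight of a spanning tree directed toward the root, which is computable in polynomial time (Edmonds, 1967).

Given a plan $f'$, attach one state of each recurrent class to the root, and connect the other states along transitions of $f'$. This tree weighs at most $E_z(f')$. Conversely, given a tree, let $f'$ use the actions defining its edge weights, and an action with $y=0$ at states attached to the root. Every recurrent class of $f'$ contains such a state. So $E_z(f')$ is at most the weight of the tree.

*NP-hardness.* Given a CNF formula, take its literals as actions. The states are the clauses $C_1,\dots,C_m$, a state $o=C_{m+1}$, a state $o_i$ for each variable $x_i$, and an absorbing trap. The transitions are:

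- At $C_j$, a literal of that clause leads to $C_{j+1}$, and any other literal to the trap.
- At $o$, the literal $x_i$ leads to $o_i$, and negative literals stay at $o$.
- At $o_i$, the literal $\bar x_i$ leads to the trap, and all others to $o$.

The process starts at $C_1$. The reward is $1$ at $o$ and the $o_i$, and $0$ elsewhere.

We have $c(f)=1$ if $f(o)=x_i$ and $f(o_i)=\bar x_i$ for some $i$, and $c(f)=2$ otherwise. The gain is $1$ if $c(f)=2$ and $f(C_j)\in C_j$ for all $j$, and otherwise it is $0$. So $g^*=1$.

Given a satisfying assignment, put $y=0$ on true literals and $y=1$ on false ones. Then $E_z\ge2$, with equality at a plan of gain $1$ that uses only true literals.

Conversely, suppose a plan $f$ of gain $1$ minimizes $E_z$ for some $y$. The action at $C_j$ does not affect $c$, so $y(f(C_j))=0$. No two complementary literals both have $y=0$, since some plan would then have $E_z=1$. So the literals $f(C_j)$ extend to a satisfying assignment.

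*Membership in EXPTIME.* Start with all pairs $(B,a)$, and repeatedly delete a pair that has an edge lying on no cycle. This leaves $\mathcal E^*$. Linear programming then gives the $g_X$ and $U$.

*EXPTIME-hardness.* Consider a game with a list of deterministic automata over an alphabet $\{0,1\}\times\Sigma$, with partial transition functions. In each round an opponent picks a bit $b$, the player picks $\sigma\in\Sigma$, and all automata read $(b,\sigma)$. The player wins if no automaton ever blocks.

Deciding the winner is EXPTIME-hard, because alternating polynomial space equals EXPTIME (Chandra et al., 1981). To encode a halting alternating machine, let $\sigma$ announce its control state, head position, scanned symbol and transition. One automaton per tape cell checks and updates that cell. One more checks and updates the control state and head. It enforces legal transitions, makes universal choices follow $b$, and blocks on rejection. Accepting configurations loop.

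Build a task with states $(q,b)$, where $q$ belongs to one of the automata and $b$ is a bit. Add a starting state $*$ and an absorbing trap. Unspecified rewards are $0$. The actions are:

- *Restart* sends every non-trap state to a uniformly random $(q,b)$ with $q$ initial. It pays $1$ at $*$. All other actions fix $*$.
- The letter $(b',\sigma)$ pays $1$ at $(q,b)$ if $b'=b$. It leads to the trap if $q$ blocks. Otherwise it leads uniformly to $*$, $(q',0)$ or $(q',1)$, where $q'$ is the successor of $q$.
- $\mathrm{Quit}_b$ pays $1$ at $(q,b)$ and leads to $*$. From $(q,1-b)$ it leads to the trap.

Alternating restart and quit shows that $g^*=1$.

Suppose the player has a winning strategy. Let the agent simulate a game, using the observed bits as the opponent's moves. On observing $*$ or the trap, it plays restart and resets the simulation. The true state is always $*$ or agrees with one of the simulated automata, so the trap is never reached. Every correct observation earns $1$. By Theorem 11(a), $u\ge1-e(\beta)$ for every positive $\beta$, and so $u=1$.

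Conversely, suppose $u=1$. Then some component has $g_X=1$, and $h_X$ has a recurrent class $Y$ on which all rewards equal $1$. No pair $(B,a)\in\mathcal E^*$ sends a non-trap state of $B$ to the trap, since that edge would lie on no cycle. Hence $Y$ contains a vertex $(B,*)$, at which $h_X$ restarts.

After the restart, the current set $B$ consists, apart from $*$ and the trap, of the current states of all the automata, each with both bits. Moreover, $Y$ contains $(B,(q,0))$ and $(B,(q,1))$, where $q$ is the current state of the first automaton. Quitting is not allowed at such a set $B$. So $h_X$ answers either bit $b$ with a letter $(b,\sigma)$ on which no automaton blocks. The same situation then recurs with the updated automata, and this defines a winning strategy. □

## 5 Discussion

The accuracy that a memoryless agent needs is governed by a combinatorial invariant, which weighs how rarely actions are used against the number of recurrent classes of a plan. The condition $\epsilon H\ll1$ is the worst case $\phi=1$. When the sensor is less accurate, the right approximation is to optimize over the plans that are not too fragile. The resulting policy mixes the planned action with one default action, which lets it use dangerous actions sparingly.

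Several questions remain open. Our constants depend on the task and can be very large. We have not determined the optimal reward inside the critical windows, where Example 10 shows that many actions can be needed. Theorem 9 applies to every base channel, but explicit thresholds for channels that already confuse states would require a notion of fragility for stochastic plans.
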